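\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\begin{document}

\title{Sharp Limits on the Advantage of Distributionally Robust Regret-Optimal Control over LQG under Partial Observability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how much Wasserstein distributionally robust (DR) regret-optimal (RO) control with measurement feedback (MF) can improve on LQG, and whether the improvement grows with the horizon $N$, as anticipated by Hajar, Kargin and Hassibi~\cite{HKH}. We use their model, with a standard Gaussian nominal distribution and radius $r$. For every plant, no causal controller lowers the worst-case regret of LQG by more than $2r^2\Gamma$, where $\Gamma$ is an explicit quantity no larger than the squared norm of the LQG closed loop. The constant $2$ is optimal. For stabilizable and detectable plants, the saving is therefore bounded in $N$. We then find the exact order of both regrets, for almost every state weight, on stabilizable plants with nonzero input and output matrices and no unobservable mode outside the closed unit disk. In this class, the ratio of the regrets at a fixed $r>0$ tends to one if and only if the plant is detectable. Its supremum over $r$ is $\Theta(1)$ in that case and $\Theta(\sqrt N)$ otherwise. Exceptional weights produce every half-integer power of $N$, and a two-state plant with an unstable hidden mode produces an exponential ratio.
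\end{abstract}

\section{Introduction}

Regret-optimal control~\cite{Sabag} designs a causal controller whose cost stays close to that of a noncausal benchmark. With measurement feedback no benchmark is best for all disturbances, and Goel and Hassibi~\cite{ROMF} proposed the $H_2$-optimal one. A state-space solution over an infinite horizon was obtained in~\cite{HSH}, under assumptions that include detectability.

Distributionally robust control instead guards against all disturbance distributions near a nominal one~\cite{Taskesen,Nylof}. Al Taha, Yan and Bitar~\cite{DRORO} combined the two approaches under full information. Hajar, Kargin and Hassibi~\cite{HKH} treated measurement feedback (DR-RO-MF) by semi-definite programming (SDP); see also~\cite{YS}. In their Boeing 747 experiment, with $N=10$, the improvement over LQG is moderate. They expect it to grow at longer horizons, which their SDP could not reach.

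Later work, to our knowledge, leaves this question open. The infinite-horizon theory of~\cite{Kargin} concerns full information, with $r$ proportional to $\sqrt N$. Martin and Belgioioso~\cite{MB} bound the excess cost of a DR controller over an oracle. Their bound is linear in small radii and proportional to the total cost, so it grows with the horizon. The sensitivity expansions of~\cite{Bartl,FB} hold for a fixed problem as $r\to0$, and the regret bounds of~\cite{NK} concern static regression.

The current paper shows that the answer depends on the modes that the sensors cannot see. We first prove a sharp bound on the saving over LQG that holds at every radius and has no dimension factor. At a fixed radius it rules out unbounded growth of the saving for all stabilizable and detectable plants, including the aircraft of~\cite{HKH}. We then determine the growth of both regrets when there are hidden modes on the unit circle. There LQG can lose by an unbounded factor.

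Section~\ref{sec:pre} sets up the problem. Section~\ref{sec:lb} proves the general bound, section~\ref{sec:hor} studies the dependence on the horizon, and section~\ref{sec:ex} gives examples.

\section{Preliminaries}\label{sec:pre}
\subsection{Notations}
$\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\rho(\cdot)$ is the spectral radius. $M_+$ is the causal (block lower triangular) part of $M$, and $M_-=M-M_+$. Stage matrices act on sequences blockwise. The constants $c>0$ and $\mu\in(0,1)$ may change from line to line and, unless stated otherwise, depend only on the plant and the weights. We write $f\asymp g$ if $f/g$ lies between two such positive constants for all large $N$.

\subsection{The Plant and Its Cost}
As in~\cite{HKH}, consider
\begin{equation}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,
\end{equation}
with $x_0=0$, $x_t\in\mathbb R^n$, $y_t\in\mathbb R^p$ and $0\le t<N$. The cost is $J=\sum_t(x_t^TQx_t+\|u_t\|^2)$ with $Q\succ0$. The input weight has been absorbed into $B$. A causal controller computes $u_t$ from $y_0,\dots,y_t$.

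In operator form, $x=Fu+Gw$ and $y-CFu=Lw+v$, where $L=CG$. Take the factorizations
\begin{gather*}
T=I+F^TQF=T^{\frac T2}T^{\frac12},\\
U=I+LL^T=U^{\frac12}U^{\frac T2},\quad V=I+L^TL=V^{\frac T2}V^{\frac12},
\end{gather*}
where $T^{\frac12},U^{\frac12},V^{\frac12}$ are lower triangular with positive diagonals.

\subsection{Regret in Innovation Coordinates}
Following~\cite{ROMF}, we pass to the coordinates
\[
b=U^{-\frac12}(Lw+v),\qquad a=V^{-\frac T2}(w-L^Tv).
\]
This change is orthogonal, and $w=V^{-\frac12}a+L^TU^{-\frac T2}b$. Causal controllers correspond exactly to causal maps $b\mapsto T^{\frac12}u$. Completing the square gives
\begin{equation}\label{eq:J}
J=\|T^{\frac12}u-Wb+P^Ta\|^2+w^TOw,
\end{equation}
where
\begin{gather*}
W=-T^{-\frac T2}F^TQGL^TU^{-\frac T2},\quad P=V^{-\frac T2}G^TQFT^{-\frac12},\\
O=G^TQG-G^TQFT^{-1}F^TQG\succeq0 .
\end{gather*}
The benchmark of~\cite{ROMF,HKH} is $T^{\frac12}u=Wb$. A linear causal controller is $T^{\frac12}u=(W+Z)b$ with $W+Z$ causal, and we call such a $Z$ feasible. Its regret is $\xi^T\cC_Z\xi$, where
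\[
\xi=\begin{bmatrix}b\\a\end{bmatrix},\qquad
\cC_Z=\begin{bmatrix}Z^TZ&Z^TP^T\\PZ&0\end{bmatrix}.
\]

\subsection{Distributionally Robust Regret}
Let $\mathcal P$ be the Wasserstein-2 ball of radius $r$ around $\mathcal N(0,I)$, and let
\[
\cR(Z)=\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[\xi^T\cC_Z\xi].
\]
The LQG controller minimizes the nominal regret $\Tr\cC_Z=\|Z\|_F^2$, so it is $Z_L=-W_-$. Define
\[
\cR^0=\|Z_L\|_F^2,\quad \cR^L=\cR(Z_L),\quad \cR^*=\inf_{Z\text{ feasible}}\cR(Z).
\]
Thus $\cR^*$ is the DR-RO-MF value of~\cite{HKH}, and $\cR^0\le\cR^*\le\cR^L$. We call $\cR^L-\cR^*$ the \textbf{saving} and $\cA=\cR^L/\cR^*$ the \textbf{advantage}.

\begin{thm}[Theorems 2 and 3 in \cite{DRORO}; Theorem IV.1 in \cite{HKH}]\label{thm:dual}
Let $r>0$ and let $\cC$ be symmetric with $\lambda_{\max}(\cC)>0$. Then
\[
\sup_{\mathcal P}\mathbb E[\xi^T\cC\xi]=\min_{\gamma>\lambda_{\max}(\cC)}\gamma r^2+\gamma\Tr\big(\cC(\gamma I-\cC)^{-1}\big).
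\]
At the minimizer, $S=(I-\cC/\gamma)^{-1}$ satisfies $\|S-I\|_F=r$, and $\mathcal N(0,S^2)$ attains the supremum.
\end{thm}

\begin{lem}\label{lem:basic}
Write $\cC=\cC_Z$. The following statements hold.
\begin{enumerate}
\item $\lambda_{\max}(\cC)=\|\cC\|$. If $f$ is nondecreasing and $f(x)+f(-x)\ge0$ on $[-\|\cC\|,\|\cC\|]$, then $\Tr f(\cC)\ge0$.
\item $\cR(Z)\ge\|Z\|_F^2+2r\|\cC\|_F$ and, with absolute constants,
\begin{equation}\label{eq:size}
\cR(Z)\asymp\|Z\|_F^2+r\|PZ\|_F+r^2(\|Z\|^2+\|PZ\|).
\end{equation}
\item Under any centered Gaussian distribution, some linear controller is optimal among all causal ones. No nonlinear causal controller has worst-case regret below $\cR^*$.
\end{enumerate}
\end{lem}

\begin{proof}
1) With $\mathcal J=\operatorname{diag}(I,-I)$ we have $\cC\succeq-\mathcal J\cC\mathcal J$. Hence the $i$-th largest and the $i$-th smallest eigenvalues of $\cC$ have a nonnegative sum. Both claims follow by pairing them.

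2) Write $\xi=\xi_0+\delta$, with $\xi_0$ nominal and $\mathbb E\|\delta\|^2\le r^2$. For any symmetric $\cC$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:lip}
|\mathbb E[\xi^T\cC\xi]-\Tr\cC|\le2r\|\cC\|_F+r^2\|\cC\|.
\end{equation}
Conversely, suppose $Z\ne0$. A constant shift $\delta$ along a top eigenvector gives $\cR(Z)\ge\Tr\cC+r^2\|\cC\|$. The choice $\delta=r\cC\xi_0/\|\cC\|_F$ gives $\cR(Z)\ge\Tr\cC+2r\|\cC\|_F$, because $\Tr\cC^3\ge0$ by part 1. Now use $\|\cC\|_F^2=\|Z^TZ\|_F^2+2\|PZ\|_F^2$, $\|\cC\|\asymp\|Z\|^2+\|PZ\|$ and $2r\|Z^TZ\|_F\le\|Z\|_F^2+r^2\|Z\|^2$.

3) This is the saddle-point argument familiar from~\cite{Taskesen,Nylof}. By~\eqref{eq:J}, the best value of $(T^{\frac12}u)_t$ is the conditional mean of $(Wb-P^Ta)_t$ given $b_0,\dots,b_t$, which is linear for centered Gaussians. By Theorem~\ref{thm:dual}, $\cR(Z)$ is the maximum of $\Tr(\cC_Z\Sigma)$ over the compact convex set $\{\Sigma\succeq0:\|\sqrt\Sigma-I\|_F\le r\}$. This function is convex in $Z$ and linear in $\Sigma$. The minimax theorem thus yields a Gaussian in $\mathcal P$ under which every linear controller, and hence every causal controller, has expected regret at least $\cR^*$.
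\end{proof}

\section{A Sharp Lower Bound}\label{sec:lb}
In this section, we bound the saving in terms of
\[
\Gamma=\big\|\,[\,Z_L\ \ P^T\,]\,\big\|^2 .
\]
By~\eqref{eq:J}, $\Gamma$ is the largest excess of the LQG cost over $\min_uJ$ per unit of disturbance energy. In particular, it is at most the squared norm of the LQG transfer operator.

\begin{thm}[Limit on the Saving]\label{thm:lb}
For every plant, horizon and radius, LQG has a Gaussian worst-case distribution under which every causal controller has expected regret at least $\cR^L-2r^2\Gamma$. In particular,
\begin{equation}\label{eq:main}
\cR^*\ge\cR^L-2r^2\Gamma .
\end{equation}
The constant $2$ in~\eqref{eq:main} cannot be lowered, even for $n=2$ and $N=3$.
\end{thm}

\begin{proof}
\emph{The bound.} The cases $r=0$ and $Z_L=0$ are immediate. Otherwise, apply Theorem~\ref{thm:dual} to $\cC=\cC_{Z_L}$. Let $S^2=MM^T$ be the Cholesky factorization, with $M$ partitioned according to $(b,a)$. Then
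\[
\Tr(\cC_ZS^2)=\|ZM_{11}+P^TM_{21}\|_F^2-\|P^TM_{21}\|_F^2 .
\]
For feasible $Z$, the matrix $(Z-Z_L)M_{11}$ is causal. So only the causal part of $Z_LM_{11}+P^TM_{21}$ can be changed. Since $(Z_L)_+=0$,
\begin{align*}
\cR^L-\Tr(\cC_ZS^2)&\le\|(Z_L(M_{11}-I)+P^TM_{21})_+\|_F^2\\
&\le\Gamma\|M-I\|_F^2 .
\end{align*}
By Lemma~\ref{lem:basic}(3), it remains to show that $\|M-I\|_F^2\le2r^2$. As in Talagrand's proof of the Gaussian transport inequality~\cite{Tal}, the bound $M_{ii}\ge1+\log M_{ii}$ gives
\[
\|M-I\|_F^2\le\Tr(S^2-I-2\log S)=2r^2-\Tr f(\cC/\gamma).
\]
Here, with $\sigma=1/(1-x)$ and $|x|<1$,
\[
f(x)=2(\sigma-1)^2-(\sigma^2-1-2\log\sigma).
\]
We have $f(0)=0$ and $f'(x)=2x^2/(1-x)^3$. Thus $f$ is nondecreasing and $f(x)+f(-x)\ge0$. Lemma~\ref{lem:basic}(1) gives $\Tr f(\cC/\gamma)\ge0$, as required.

\emph{Sharpness.} Fix a plant with $Z_L\ne0$. Put $\Omega=P^TP$, $g=\|\cC\|_F$ and $D=((Z_LZ_L^T+\Omega)Z_L)_+$. Consider the feasible matrix $Z_r=Z_L-tD$ with $t=2r/g$, and write $\cC_r=\cC_{Z_r}$. As $r\to0$,
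\begin{align*}
\Tr(\cC_r-\cC)&=t^2\|D\|_F^2,\\
\Tr((\cC_r-\cC)\cC)&=-2t\|D\|_F^2+O(r^2).
\end{align*}
The matrix $S_r$ that Theorem~\ref{thm:dual} assigns to $\cC_r$ has $\|S_r-I\|_F=r$, and $I-S_r^{-1}$ is a positive multiple of $\cC_r$. Hence $S_r^2=I+2r\cC/g+O(r^2)$, and
\begin{equation}\label{eq:local}
\cR^L-\cR^*\ge\Tr((\cC-\cC_r)S_r^2)=\frac{4\|D\|_F^2}{g^2}r^2+O(r^3).
\end{equation}

Now take $N=3$, $Q=I$, positive $\epsilon,\lambda,\eta$, and
\[
A=\begin{bmatrix}0&0\\\epsilon&\lambda\end{bmatrix},\quad B=\begin{bmatrix}0\\\eta\end{bmatrix},\quad C=\begin{bmatrix}1&0\end{bmatrix}.
\]
We drop $u_2$, which affects no state. Then
\[
T=I+\eta^2\begin{bmatrix}1+\lambda^2&\lambda\\\lambda&1\end{bmatrix}.
\]
The only nonzero column of $W$ is that of $b_1$, and it equals $-\epsilon\eta T^{-\frac T2}(\lambda,1)^T/\sqrt2$. So $Z_L$ has one nonzero entry, in position $(0,1)$:
\[
z=\epsilon\eta\lambda\big/\big(\sqrt2(1+\eta^2)(T^{\frac12})_{00}\big).
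\]
The coefficient of $r^2$ in~\eqref{eq:local} is $4\Omega_{10}^2/(z^2+2\Omega_{00})$. As $\epsilon\to0$, its ratio to $\Gamma$ tends to $2\Omega_{10}^2/(\Omega_{00}\|\Omega\|)$, where now
\[
\Omega=\eta^{-2}T^{-\frac T2}(T-I)^2T^{-\frac12}=\eta^{-2}T^{\frac12}T^{\frac T2}+O(1),
\]
with remainder bounded in $\lambda$. As $\lambda\to\infty$, the first column of $T^{\frac12}/(\eta\lambda)$ tends to $(1,\eta)^T/\sqrt{1+\eta^2}$ and the second tends to zero. The ratio therefore tends to $2\eta^2/(1+\eta^2)$. Finally, let $\eta\to\infty$.
\end{proof}

\noindent\textbf{Remark 1:} The experiments in~\cite{HKH} compare LQG with DR-RO-MF under the worst-case distribution of one controller or the other. Theorem~\ref{thm:lb} bounds the difference in expected regret by $2r^2\Gamma$ in both comparisons.

\section{Dependence on the Horizon}\label{sec:hor}
In this section, the plant is fixed, $(A,B)$ is stabilizable, and $N$ grows.

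\subsection{Hidden Modes}
After an orthogonal change of state coordinates, $x_t=(x^o_t,x^h_t)$ and
\[
A=\begin{bmatrix}A_o&0\\A_{ho}&\Lambda\end{bmatrix},\qquad C=\begin{bmatrix}C_o&0\end{bmatrix},
\]
where $(A_o,C_o)$ is detectable and $\Lambda$ carries the unobservable modes of modulus at least one. The plant is detectable exactly when $\Lambda$ is empty. For a matrix $M$ with $n$ rows, $M_h$ denotes its lower block row.

We use standard facts about Riccati recursions and their filtering duals~\cite{KSH}. The $j$-step LQR value matrices $\Pi_j$, with $\Pi_0=Q$, converge geometrically to the stabilizing solution $\Pi$. Optimal $j$-step trajectories satisfy
\begin{equation}\label{eq:lqr}
\|x_i\|+\|u_i\|\le c\mu^i\|x_0\|,\quad \sum_{i=0}^j(A^T)^iQx_i=\Pi_jx_0 .
\end{equation}

Let $X_Z=FT^{-\frac12}(W+Z)+GL^TU^{-\frac T2}$ be the map from $b$ to $x$ when $a=0$. Let $H\zeta$ be the hidden part of $G^TQ\zeta$, that is,
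\[
(H\zeta)_t=\sum_{i=t+1}^{N-1}(\Lambda^T)^{i-1-t}Q_h\zeta_i .
\]

\begin{lem}\label{lem:H}
In both the operator norm and the Frobenius norm, denoted by $\|\cdot\|_*$, and with $I=I_{Np}$,
\begin{align*}
\|PZ\|_*&\ge\|HX_Z\|_*-c\|I\|_*,\\
\|PZ\|_*&\le c(\|HX_Z\|_*+\|Z\|_*+\|I\|_*).
\end{align*}
If the plant is detectable, then $\|P\|\le c$.
\end{lem}

\begin{proof}
For a vector $z$, put $\zeta=FT^{-\frac12}z$. Then $\zeta^TQ\zeta\le\|z\|^2$ and
\[
\|Pz\|=\max\{\zeta^TQGw:\|w\|^2+\|Lw\|^2\le1\}.
\]
Disturbances $w=(0,w^h)$ have $Lw=0$, so $\|Pz\|\ge\|H\zeta\|$. For a general admissible $w$, let $x=Gw$ and choose $K_o$ with $A_o-K_oC_o$ stable. The recursion
\[
x^o_{t+1}=(A_o-K_oC_o)x^o_t+K_o(Lw)_t+w^o_t
\]
gives $\|x^o\|\le c$. Moreover,
\[
\zeta^TQx=\zeta^TQ(x^o,0)+(H\zeta)^T(A_{ho}x^o+w^h).
\]
Hence $\|Pz\|\le c(\|z\|+\|H\zeta\|)$, which proves the last claim.

Apply these inequalities to $z=Zb$, for which $\zeta=(X_Z-X_0)b$. It remains to bound $\|HX_0\|$. We have $G^TQX_0=OL^TU^{-\frac T2}$ and $\|L^TU^{-\frac T2}\|\le1$. A stabilizing state feedback shows that $w^TOw=\min_uJ\le c\|w\|^2$. Thus $\|HX_0\|\le c$.
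\end{proof}

We next describe a controller one innovation at a time. For $t\le s$ and feasible $Z$, the block $(X_Z)_{t,s}$ does not depend on $Z$. It equals $d_{t,s}=\mathbb E[x_tb_s^T]$, computed for the uncontrolled plant under the nominal distribution. From time $s$ on, block column $s$ follows the noise-free dynamics $x_{i+1}=Ax_i+Bu_i$, because $L^TU^{-\frac T2}$ is strictly anticausal.

A linear causal controller is therefore a free choice, for each $s$, of a (matrix-valued) noise-free \emph{trajectory} that starts at $d_{s,s}$ and lasts $j=N-1-s$ steps. By~\eqref{eq:J}, LQG chooses the LQR trajectories. Two consequences will be useful.

First, the benchmark may also use the input at time $s-1$ in column $s$. Optimizing that input gives
\begin{equation}\label{eq:look}
\cR^0\ge\sum_{s=1}^{N-1}\|(I+B^T\Pi_jB)^{-1/2}B^T\Pi_jd_{s,s}\|_F^2 .
\end{equation}
Second, call a controller \emph{localized} if the $(t,s)$ blocks of its state and input responses are at most $c\mu^{|t-s|}$. Such a controller has $\|Z\|\le c$, since $\|Zb\|^2\le J$ when $a=0$.

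\begin{lem}\label{lem:d}
Suppose that $\Lambda$ is empty or $\rho(\Lambda)=1$. There are matrices $d_i$, independent of $Q$, such that for $0\le i\le s$,
\[
\|d_{s-i,s}\|\le c\mu^i,\qquad\|d_{s-i,s}-d_i\|\le c\mu^s .
\]
In particular, LQG is localized.
\end{lem}

\begin{proof}
Let $\tilde x_t$ be the Kalman prediction error of $x^o_t$, with covariance $\Sigma_t$ and error dynamics matrix $\Phi_t$. These converge geometrically to some $\Sigma\succeq I$ and some stable $\Phi$. We have $b_s=R_s^{-\frac12}(C_o\tilde x_s+v_s)$, where $R_s^{\frac12}$ is the Cholesky factor of $I+C_o\Sigma_sC_o^T$. With $Y_t=\mathbb E[x_t\tilde x_t^T]$, it follows that
\[
d_{t,s}=Y_t\Phi_t^T\cdots\Phi_{s-1}^TC_o^TR_s^{-\frac T2}.
\]
The upper block of $Y_t$ is $\Sigma_t$, and the lower block obeys
\[
(Y_{t+1})_h=(\Lambda(Y_t)_h+A_{ho}\Sigma_t)\Phi_t^T .
\]
Since $\rho(\Lambda)\rho(\Phi)<1$, $Y_t$ converges geometrically to some $Y$. Set
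\begin{equation}\label{eq:di}
d_i=Y(\Phi^T)^iC_o^TR_\infty^{-\frac T2}.
\end{equation}
Products of $i$ consecutive factors $\Phi_t$ are at most $c\mu^i$, which gives the first estimate. Replacing the factors by their limits one at a time bounds the difference by $c(i+1)\mu^s$. Enlarging $\mu$ gives the second. Localization follows from~\eqref{eq:lqr}.
\end{proof}

We call the problem \textbf{nondegenerate} if $\liminf_N\cR^0/N>0$, meaning that foresight has a positive value per stage. By~\eqref{eq:look}, in the setting of Lemma~\ref{lem:d} it suffices that $B^T\Pi d_0\ne0$. Every feasible $Z$ has $Np\|Z\|^2\ge\|Z\|_F^2\ge\cR^0$. So for a nondegenerate problem and large $N$, \eqref{eq:size} gives
\begin{equation}\label{eq:low}
\cR(Z)\ge c\big(N+r^2+(r+r^2)\|PZ\|\big).
\end{equation}

\subsection{Detectable Plants}
\begin{cor}\label{cor:det}
For a stabilizable and detectable plant, $\cR^L-\cR^*\le cr^2$ for all $N$ and $r$. If the problem is also nondegenerate, then for all large $N$ and all $r$,
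\[
1\le\cA\le1+\frac{cr^2}{N+r^2}.
\]
\end{cor}
\begin{proof}
Lemmas~\ref{lem:H} and~\ref{lem:d} give $\Gamma\le\|Z_L\|^2+\|P\|^2\le c$. Apply~\eqref{eq:main} and~\eqref{eq:low}.
\end{proof}

\noindent\textbf{Remark 2:} For the Boeing 747 model of~\cite{HKH}, the matrices $[\,B\ \ AB\,]$ and $[\,C^T\ \ A^TC^T\,]$ are nonsingular. Its saving at any fixed radius is therefore bounded over all horizons.

\subsection{Hidden Modes on the Unit Circle}
Assume now that $\Lambda$ is empty or $\rho(\Lambda)=1$. Let $k$ be the size of its largest Jordan block, with $k=0$ if it is empty. Write $\Lambda^T=\Lambda_0e^{\Lambda_1}$, where $\Lambda_0$ and $\Lambda_1$ commute, $\Lambda_1$ is nilpotent, and all integer powers of $\Lambda_0$ are uniformly bounded.

The \emph{height} $h(\theta)\le k$ of a matrix $\theta$ is the least $l\ge0$ with $\Lambda_1^l\theta=0$. For $\theta\ne0$, the norm of $(\Lambda^T)^i\theta$ has exact order $i^{h(\theta)-1}$ as $i\to\infty$.

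Put $q=\sum_{i\ge1}(\Lambda^T)^{-i}Q_hd_i$. Let $\Theta_j$ be the affine space of all matrices
\begin{equation}\label{eq:theta}
q+\sum_{i=0}^j(\Lambda^T)^iQ_hx_i ,
\end{equation}
where $x$ ranges over the $j$-step trajectories from $d_0$. This sum measures the overlap between the hidden modes and the response to one innovation. By~\eqref{eq:lqr}, the LQR trajectory gives $\theta_j=q+(\Pi_j)_hd_0$, which converges geometrically to $\theta_\infty=q+\Pi_hd_0$. Define
\begin{align*}
\alpha&=\max\Big\{h(\theta_\infty),\ \max_jh(\theta_j)-\tfrac12\Big\},\\
\beta&=\max\Big\{0,\ \max_j\min_{\theta\in\Theta_j}h(\theta)-\tfrac12\Big\}.
\end{align*}
These are multiples of $\frac12$, and $0\le\beta\le\alpha\le k$.

\begin{thm}[Growth of the Two Regrets]\label{thm:rate}
Suppose that the plant is stabilizable, has no unobservable mode outside the closed unit disk, and gives a nondegenerate problem. Then, uniformly in $r\ge0$,
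\[
\cR^L\asymp N+(r+r^2)N^\alpha,\qquad\cR^*\asymp N+(r+r^2)N^\beta .
\]
If $k=1$ and $r$ is fixed, then moreover $\cR^*=\cR^0+o(N)$.
\end{thm}

\begin{proof}
\emph{Step 1: the leading part of $HX_Z$.} For feasible $Z$, put
\[
\vartheta_s=\sum_{t=0}^{N-1}(\Lambda^T)^{t-s}Q_h(X_Z)_{t,s}.
\]
Let $\cM$ have blocks $(\Lambda^T)^{s-1-t}\vartheta_s$ for $t<s$, and zero blocks elsewhere. For $t<s$,
\begin{equation}\label{eq:tail}
\begin{aligned}
(HX_Z-\cM)_{t,s}&=-\sum_{i\le t}(\Lambda^T)^{i-1-t}Q_hd_{i,s}\\
&=O(\mu^{s-t}),
\end{aligned}
\end{equation}
by Lemma~\ref{lem:d} and the polynomial growth of the powers of $\Lambda^{\pm1}$. This estimate is uniform over all feasible $Z$.

For a localized controller, we also have $(HX_Z)_{t,s}=O(\mu^{t-s})$ for $t\ge s$. Then $\|HX_Z-\cM\|\le c$, and Lemma~\ref{lem:H} gives
\begin{equation}\label{eq:PZ}
\begin{aligned}
\|PZ\|&\le c(1+\|\cM\|_F),\\
\|PZ\|_F&\le c(\sqrt N+\|\cM\|_F).
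\end{aligned}
\end{equation}
By~\eqref{eq:size}, every localized controller satisfies
\begin{equation}\label{eq:up}
\cR(Z)\le c\big(N+r^2+(r+r^2)\|\cM\|_F\big).
\end{equation}

\emph{Step 2: the upper bound for LQG.} Suppose that for each $j$ we are given a $j$-step trajectory from $d_0$, with states and inputs at most $c\mu^i$. Denote its value in~\eqref{eq:theta} by $\theta^{(j)}$. In column $s$, use this trajectory with $j=N-1-s$, and add the LQR trajectory from $d_{s,s}-d_0$. The resulting controller is localized, and Lemma~\ref{lem:d} gives
\begin{equation}\label{eq:vs}
\vartheta_s=\theta^{(N-1-s)}+O(\mu^s).
\end{equation}
A summand $\vartheta$ of $\vartheta_s$ contributes to $\cM$ a block column of squared Frobenius norm at most $c\|\vartheta\|^2s^{2h(\vartheta)-1}$. The error terms in~\eqref{eq:vs} thus contribute $O(1)$ to $\|\cM\|_F$.

LQG is the case $\theta^{(j)}=\theta_\infty+(\theta_j-\theta_\infty)$. The first summands contribute at most $cN^{h(\theta_\infty)}$. The second ones decay geometrically in $j$ and have height at most $\max_ih(\theta_i)$. Hence $\|\cM\|_F\le cN^\alpha$, and~\eqref{eq:up} applies.

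\emph{Step 3: the upper bound for $\cR^*$.} Consider infinite, geometrically decaying vector trajectories from zero. We claim that the map
\[
\psi(x)=\sum_{i\ge0}(\Lambda^T)^iQ_hx_i
\]
is onto. Delaying a trajectory shows that the range is invariant under $\Lambda^T$. If it were a proper subspace, it would be orthogonal to a complex eigenvector $e_h$ of $\Lambda$, with eigenvalue $\lambda$ of modulus one. Put $e=(0,e_h)$, so that $Ae=\lambda e$. Then $\sum_i\bar\lambda^ie^*Qx_i=0$ for all such trajectories, real or complex.

Choose a stable $A_K=A-BK$. Let one trajectory follow $\lambda^ie$ with zero input up to time $\tau$, and follow $A_K$ afterwards. Subtract the trajectory $A_K^ie$. The difference starts at zero, and its sum is $\tau e^*Qe+O(1)$. This is nonzero for large $\tau$, which proves the claim.

Hence there is a geometrically decaying matrix trajectory $E$ from zero with $\psi(E)=I$. The partial sums $\psi_j$ of this series satisfy $\|\psi_j^{-1}\|\le2$ for $j\ge j_0$. For these $j$, subtract $E\psi_j^{-1}\theta_j$, truncated to $j$ steps, from the LQR trajectory. This gives $\theta^{(j)}=0$ with uniform decay. For the finitely many $j<j_0$, choose $\theta^{(j)}\in\Theta_j$ of least height. The construction of step 2 then gives $\|\cM\|_F\le cN^\beta$, and~\eqref{eq:up} applies.

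\emph{Step 4: the lower bounds.} By~\eqref{eq:low} and Lemma~\ref{lem:H}, it suffices to bound $\|HX_Z\|$ from below, and only when the exponent is positive. For $1\le l\le k$, all large $s$ and all $\vartheta$,
\begin{equation}\label{eq:poly}
\sum_{i<s}\|(\Lambda^T)^i\vartheta\|_F^2\ge cs^{2l-1}\|\Lambda_1^{l-1}\vartheta\|_F^2 .
\end{equation}
Indeed, removing the factors $\Lambda_0^i$ changes only the constant. The expression $e^{i\Lambda_1}\vartheta$ is a polynomial in $i/s$ with coefficients $s^m\Lambda_1^m\vartheta/m!$. The Gram matrix of the monomials of degree less than $k$, averaged over the points $i/s$, converges to the positive definite Hilbert matrix. This proves~\eqref{eq:poly}.

Let $\beta>0$ and $l=\beta+\frac12$. Fix $j$ such that the affine space $\Lambda_1^{l-1}\Theta_j$ misses zero, and put $s=N-1-j$. For every feasible $Z$, applying the inputs of column $s$ from $d_0$ shows that $\vartheta_s$ is within $c\mu^s$ of $\Theta_j$. So $\|\Lambda_1^{l-1}\vartheta_s\|_F\ge c$ for large $N$, uniformly in $Z$. Block column $s$ has only $p$ columns, so~\eqref{eq:tail} and~\eqref{eq:poly} give $\|HX_Z\|\ge cN^\beta$.

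For LQG, the same argument gives $\|HX_{Z_L}\|\ge cN^{h(\theta_j)-1/2}$ for each fixed $j$ with $\theta_j\ne0$. Finally, let $l=h(\theta_\infty)\ge1$, and consider the blocks with $t\le N/4$ and $N/2\le s\le3N/4$. By~\eqref{eq:tail} and~\eqref{eq:vs}, they equal $(\Lambda^T)^{s-1-t}\theta_\infty$ up to exponentially small errors. The matrix formed by these main terms has rank at most $n$ and Frobenius norm at least $cN^l$. Thus $\|HX_{Z_L}\|\ge cN^l$.

\emph{Step 5: the case $k=1$.} All powers of $\Lambda^{-1}$ are now bounded. In step 3, replace $E$ by the average of delayed copies
\[
E^\tau_i=\frac1\tau\sum_{l=0}^{\tau-1}E_{i-l}(\Lambda^T)^{-l},
\]
where $E_i=0$ for $i<0$, and average the inputs likewise. Then $\psi(E^\tau)=I$. The states and inputs are at most $(c/\tau)\mu^{\max(i-\tau,0)}$, so the LQR cost of $E^\tau$ is at most $c/\tau$. For $j<j_0$, keep the LQR trajectory.

The matrix $Z-Z_L$ is causal, and its squared Frobenius norm is the total cost of the added trajectories. Hence $\|Z\|_F^2\le\cR^0+cN/\tau$. For fixed $\tau$, we have $\|Z\|=O(1)$ and $\|\cM\|_F=O(\sqrt N)$, so $\|\cC_Z\|_F=O(\sqrt N)$ by~\eqref{eq:PZ}. By~\eqref{eq:lip}, $\limsup_N(\cR^*-\cR^0)/N\le c/\tau$. Let $\tau\to\infty$.
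\end{proof}

\noindent\textbf{Remark 3:} The controller of step 3 makes its response to each innovation essentially orthogonal to the hidden modes, in the spirit of the internal model principle~\cite{FW}. This removes the adversary's profit from correlating the measurements with an unseen drift. The cancellation can fail only for the last few innovations. One block column of $\cM$ has order at most $N^{k-1/2}$, while $N$ of them can add up to $N^k$. This explains the factor $\sqrt N$ below.

\subsection{Generic Weights}
We now establish our main theorem on the horizon.

\begin{thm}[Detectability Dichotomy]\label{thm:gen}
Let $(A,B)$ be stabilizable, let $B\ne0$ and $C\ne0$, and suppose that no unobservable mode lies outside the closed unit disk. For Lebesgue-almost every $Q\succ0$, the problem is nondegenerate, $\alpha=k$, and $\beta=\max\{0,k-\frac12\}$. For these $Q$,
\[
\sup_{r\ge0}\cA\asymp\begin{cases}1&\text{if the plant is detectable},\\\sqrt N&\text{otherwise}.\end{cases}
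\]
At a fixed $r>0$, with constants that may depend on $r$:
\begin{enumerate}
\item if $k=0$, then $\cA=1+O(1/N)$;
\item if $k=1$, then $1<\liminf\cA\le\limsup\cA<\infty$;
\item if $k\ge2$, then $\cA\asymp\sqrt N$.
\end{enumerate}
\end{thm}

\begin{proof}
The Riccati equation reads
\begin{equation}\label{eq:are}
Q=\Pi-A^T\big(\Pi-\Pi B(I+B^T\Pi B)^{-1}B^T\Pi\big)A .
\end{equation}
Its derivative is $\dot\Pi\mapsto\dot\Pi-A_K^T\dot\Pi A_K$, with $A_K$ the stable LQR closed loop, and is invertible. So $Q\mapsto\Pi$ is real-analytic with open image. A real-analytic function of $Q\succ0$ vanishes identically or only on a null set. We apply this to three functions.

In~\eqref{eq:di}, $Y$ is injective and $C_o\ne0$. Choose a real vector $z_0$ with $C_o^TR_\infty^{-\frac T2}z_0\ne0$, and put $f_0=d_0z_0\ne0$. The function $B^T\Pi f_0$ is linear in $\Pi$ and is nonzero at $\Pi=zz^T$ for generic $z$. Hence the problem is nondegenerate for almost every $Q$.

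Let $k\ge1$. The range of $(\Lambda_1^T)^{k-1}$ is nonzero and $\Lambda$-invariant, so its complexification contains an eigenvector $e_h$, with eigenvalue $\lambda$. Then $e_h^*\theta\ne0$ implies $h(\theta)=k$. Put $e=(0,e_h)$,
\[
f=\sum_{i\ge0}\lambda^id_iz_0=Y(I-\lambda\Phi^T)^{-1}C_o^TR_\infty^{-\frac T2}z_0\ne0,
\]
and $f_1=f-f_0$. Since $|\lambda|=1$,
\[
e_h^*\theta_0z_0=e^*Qf,\qquad e_h^*\theta_\infty z_0=e^*(Qf_1+\Pi f_0).
\]
The first expression is linear in $Q$ and is nonzero at $Q=zz^T$ for generic $z$. By~\eqref{eq:are}, the second is rational in $\Pi$. At $\Pi=zz^T$ it equals
\[
(e^*z)\,\frac{(1+\|B^Tz\|^2)\,z^Tf-\bar\lambda z^TAf_1}{1+\|B^Tz\|^2}.
\]
The numerator of this fraction has a nonzero cubic part. So the rational function cannot vanish on an open set of matrices $\Pi$. Hence $h(\theta_0)=h(\theta_\infty)=k$ for almost every $Q$. Since $\Theta_0=\{\theta_0\}$, we obtain $\alpha=k$ and $\beta=k-\frac12$.

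All claims on $\cA$ now follow from Theorem~\ref{thm:rate} and Corollary~\ref{cor:det}, except the strict inequality in case 2. There, step 4 gives $\|PZ_L\|\ge cN$, so $\cR^L\ge\cR^0+crN$ by Lemma~\ref{lem:basic}(2). On the other hand, $\cR^*=\cR^0+o(N)$ and $\cR^0\asymp N$.
\end{proof}

\section{Examples}\label{sec:ex}
We consider a measured scalar disturbance $x^o$ that drives an unmeasured state $x^h$:
\begin{equation}\label{eq:ex}
\begin{aligned}
x^o_{t+1}&=w^o_t,\qquad y_t=x^o_t+v_t,\\
x^h_{t+1}&=\Lambda x^h_t+g(x^o_t+u_t)+w^h_t .
\end{aligned}
\end{equation}
For $s\ge1$ we have $b_s=y_s/\sqrt2$, $d_{s,s}=d_0=(1/\sqrt2,0)$, and $d_{t,s}=0$ for $t<s$. Also $d_{0,0}=0$.

\subsection{A Phase Transition with Two States}
\begin{thm}\label{thm:ex}
In~\eqref{eq:ex}, take a scalar $\Lambda=\lambda>0$, $g=1$ and $Q=I$. Fix $r>0$, on which the constants may depend, and let $\varphi=(1+\sqrt5)/2$.
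\begin{enumerate}
\item If $\lambda<1$, then $\cA=1+O(1/N)$.
\item If $\lambda=1$, then
\[
\lim_{N\to\infty}\cA=1+\sqrt{15}\,\varphi\min_{0<x<\pi/2}\Big(\frac{r^2}{x}+\tan x\Big).
\]
\item If $\lambda>1$, then $\cR^L\asymp\lambda^N$ and $\cR^*\asymp N$.
\end{enumerate}
\end{thm}

\begin{proof}
The lower right entries of $\Pi_j$ obey $\omega_0=1$ and $\omega_{j+1}=1+\lambda^2\omega_j/(1+\omega_j)$. Put $\theta_j=B^T\Pi_jd_0$. Then $\theta_0=0$ and, for $j\ge1$,
\[
\theta_j=\frac{\lambda\omega_{j-1}}{\sqrt2(1+\omega_{j-1})}\in\Big[\frac{\lambda}{2\sqrt2},\frac{\lambda}{\sqrt2}\Big].
\]
By~\eqref{eq:look}, the problem is nondegenerate for every $\lambda>0$. Part 1 follows from Corollary~\ref{cor:det}.

For $\lambda\ge1$, LQG is localized by~\eqref{eq:lqr}. The identity in~\eqref{eq:lqr}, applied at time $\max(s,t+1)$, gives
\begin{equation}\label{eq:exH}
(HX_{Z_L})_{t,s}=\begin{cases}\lambda^{s-1-t}\theta_{N-1-s},&t<s,\\O(\mu^{t-s}),&t\ge s.\end{cases}
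\end{equation}

\emph{Part 3.} By~\eqref{eq:exH} and Lemma~\ref{lem:H}, $\|PZ_L\|_F\asymp\lambda^N$. So $\cR^L\asymp\lambda^N$ by~\eqref{eq:size}. Now consider the controller with $u_0=0$ and $u_t=-y_t/2$ for $t\ge1$. It is localized, and the hidden part of its $X_Z$ is zero, so $HX_Z=0$. Lemma~\ref{lem:H} and~\eqref{eq:size} give $\cR(Z)\le cN$. Nondegeneracy gives $\cR^*\ge cN$.

\emph{Part 2.} Here $\omega_j\to\varphi$ and $\theta_\infty=1/(\sqrt2\varphi)$. We first compute $\cR^0$ column by column, omitting the common cost of $x^o$. As $s$ and $j$ grow, the LQG cost of column $s$ tends to $1/(2\varphi)$.

The benchmark can first move $x^h_s$ to a value $\chi$. The least cost of doing so is $2\chi^2$ for $s=1$, and its coefficient obeys the same recursion as $\omega_j$, so it tends to $\varphi\chi^2$. The benchmark cost therefore tends to
\[
\min_\chi\ \varphi\chi^2+(\chi+1/\sqrt2)^2/\varphi=1/(2\sqrt5).
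\]
Hence $\cR^0/N\to\nu=\frac12(1/\varphi-1/\sqrt5)$. By Theorem~\ref{thm:rate}, also $\cR^*/N\to\nu$.

For this plant $V$ is diagonal. With $\zeta=FT^{-\frac12}z$, the entries of $Pz$ are $(H\zeta)_t$ and $(H\zeta)_{t+1}/\sqrt2$, where $(H\zeta)_N=0$. Let $\mathcal V$ be the $N\times N$ strictly upper triangular matrix of ones. By~\eqref{eq:exH} and $\|HX_0\|\le c$, the matrix $PZ_L$ is within $O(\sqrt N)$ in Frobenius norm of the stack of $\theta_\infty\mathcal V$ and $\theta_\infty\mathcal V/\sqrt2$, up to the order of rows. Also $\|Z_L^TZ_L\|_F=O(\sqrt N)$.

The nonzero singular values of $\mathcal V$ are $1/(2\sin\frac{(2i-1)\pi}{4N-2})$ for $1\le i<N$. Divided by $N$, they converge in $\ell_2$ to $\sigma_i=2/((2i-1)\pi)$. So, up to $o(1)$ in Frobenius norm, $\cC_{Z_L}/N$ is a matrix whose eigenvalues converge in $\ell_2$ to $\pm\kappa\sigma_i$, where
\[
\kappa=\sqrt{3/2}\,\theta_\infty=\sqrt3/(2\varphi).
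\]

By~\eqref{eq:lip}, the map $\cC\mapsto\sup_{\mathcal P}\mathbb E[\xi^T\cC\xi]-\Tr\cC$ is $(2r+r^2)$-Lipschitz in the Frobenius norm. We may thus apply Theorem~\ref{thm:dual} to finitely many pairs $\pm\kappa\sigma_i$, and then let their number grow. With $x=\kappa/\gamma$, this gives
\[
\frac{\cR^L-\cR^0}{N}\to\kappa\min_{0<x<\pi/2}\Big(\frac{r^2}{x}+\sum_{i\ge1}\frac{2x}{\sigma_i^{-2}-x^2}\Big),
\]
since the tails of the series tend to zero uniformly on $(0,\pi/2)$. The series is the partial fraction expansion of $\tan x$. Finally, $\kappa/\nu=\sqrt{15}\,\varphi$.
\end{proof}

\noindent\textbf{Remark 4:} At $r=1$, the limit in part 2 is about $15.2$. For every $\lambda\in(0,1)$, however close to one, the limit is $1$.

\subsection{Exceptional Weights}
\begin{cor}
Every nonnegative multiple $\delta$ of $\frac12$ occurs as an exponent: some plant satisfying the assumptions of Theorem~\ref{thm:rate} has $\cA\asymp N^\delta$ at each fixed $r>0$.
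\end{cor}

\begin{proof}
In~\eqref{eq:ex}, let $\Lambda$ be a Jordan block of size $k$ with eigenvalue one, and let $(\Lambda,g)$ be controllable. Choose a vector $f$ of height $l\in\{0,\dots,k\}$, and put
\[
Q=\begin{bmatrix}1&\epsilon f^T\\\epsilon f&I\end{bmatrix}.
\]
Then $q=0$ and $\Theta_0=\{\epsilon f/\sqrt2\}$. The input $u_0=-1/\sqrt2$ sends $d_0$ to zero, so the same element lies in every $\Theta_j$. Thus $\beta=\max\{0,l-\frac12\}$ for $\epsilon\ne0$.

At $\epsilon=0$, one step of dynamic programming gives $\theta_\infty=K^T/\sqrt2$ and $B^T\Pi d_0=Kg/\sqrt2$, where $K$ is the LQR gain of $(\Lambda,g)$. Since $\Lambda-gK$ is stable, $K$ does not annihilate the eigenvector of $\Lambda$, so $h(\theta_\infty)=k$. Stability also gives $Kg=k-\Tr(\Lambda-gK)>0$. Both properties persist for small $\epsilon$. Hence the problem is nondegenerate and $\alpha=k$.

By Theorem~\ref{thm:rate}, the choice $l=0$ gives $\delta=k-1$, and the choice $l=2\le k$ gives $\delta=k-\frac32$.
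\end{proof}

\subsection{Limitations}
Our results compare DR-RO-MF with LQG only, and they use the identity nominal covariance of~\cite{HKH}. Theorem~\ref{thm:lb} covers every plant. The classification in section~\ref{sec:hor} excludes unstabilizable plants and exponentially unstable hidden modes, and for the latter we give only an example. Its constants depend on the plant, so it does not say at which horizon the asymptotic behavior sets in. Finally, the large ratios concern regret. No controller stabilizes an undetectable plant, and we do not claim a comparable ratio of total costs.

\section{Conclusion}
This paper bounded the regret that any causal controller can save over LQG by $2r^2\Gamma$, and showed that the constant is optimal. On stabilizable and detectable plants, the saving at a fixed radius is bounded over all horizons. If the problem is also nondegenerate, a lasting relative improvement requires a radius of order at least $\sqrt N$. Hidden modes on the unit circle change this picture. Under the assumptions of Theorem~\ref{thm:gen}, the largest advantage over all radii then has exact order $\sqrt N$ for almost every weight. The optimal order of regret is attained by an explicit correction of LQG that needs no SDP.

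\begin{thebibliography}{99}
\bibitem{HKH} J. Hajar, T. Kargin, and B. Hassibi, ``Wasserstein distributionally robust regret-optimal control under partial observability,'' arXiv:2307.04966, 2023.
\bibitem{Sabag} O. Sabag, G. Goel, S. Lale, and B. Hassibi, ``Regret-optimal controller for the full-information problem,'' in \emph{American Control Conference}, 2021.
\bibitem{ROMF} G. Goel and B. Hassibi, ``Regret-optimal measurement-feedback control,'' in \emph{Learning for Dynamics and Control}, 2021.
\bibitem{HSH} J. Hajar, O. Sabag, and B. Hassibi, ``Regret-optimal control under partial observability,'' arXiv:2311.06433, 2023.
\bibitem{Taskesen} B. Ta\c{s}kesen, D. Iancu, \c{C}. Ko\c{c}yi\u{g}it, and D. Kuhn, ``Distributionally robust linear quadratic control,'' in \emph{Advances in Neural Information Processing Systems}, 2023.
\bibitem{Nylof} J. Nyl\"of, D. Kuhn, J. Lygeros, and G. Ferrari-Trecate, ``Optimality of affine policies in distributionally robust linear-quadratic control with temporally correlated noise,'' arXiv:2609.27653, 2026.
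\bibitem{DRORO} F. Al Taha, S. Yan, and E. Bitar, ``A distributionally robust approach to regret optimal control using the Wasserstein distance,'' arXiv:2304.06783, 2023.
\bibitem{YS} S. Yan and C. W. Scherer, ``Distributional robustness in output feedback regret-optimal control,'' arXiv:2508.10150, 2025.
\bibitem{Kargin} T. Kargin, J. Hajar, V. Malik, and B. Hassibi, ``Infinite-horizon distributionally robust regret-optimal control,'' in \emph{International Conference on Machine Learning}, 2024.
\bibitem{MB} A. Martin and G. Belgioioso, ``The price of distributional robustness in linear quadratic control,'' arXiv:2609.17113, 2026.
\bibitem{Bartl} D. Bartl, S. Drapeau, J. Ob{\l}\'oj, and J. Wiesel, ``Sensitivity analysis of Wasserstein distributionally robust optimization problems,'' \emph{Proc. R. Soc. A}, vol. 477, 2021.
\bibitem{FB} L.-B. Fiechtner and J. Blanchet, ``Wasserstein distributionally robust regret optimization,'' arXiv:2504.10796, 2025.
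\bibitem{NK} S. Nietert and D. Kuhn, ``Regret-optimal Wasserstein-robust linear regression,'' arXiv:2610.42109, 2026.
\bibitem{Tal} M. Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, vol. 6, pp. 587--600, 1996.
\bibitem{KSH} T. Kailath, A. H. Sayed, and B. Hassibi, \emph{Linear Estimation}. Prentice Hall, 2000.
\bibitem{FW} B. A. Francis and W. M. Wonham, ``The internal model principle of control theory,'' \emph{Automatica}, vol. 12, pp. 457--465, 1976.
\end{thebibliography}

\end{document}
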